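\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\SUN}{\mathrm{SUN}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\QED}{\hfill\textsc{\small qed}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf The range of skewness and kurtosis of the\\ unified skew-normal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expressions are available for Mardia's measures of multivariate skewness and
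kurtosis of a unified skew-normal variable, but they do not reveal which values
can occur. This question is examined here for every dimension $d$ and every number
$m$ of hidden variables. Skewness fills exactly the interval $[0,4\min(d,m))$.
Kurtosis fills an interval whose upper end is $d(d+2)+6\min(d,m)$, and whose lower
end exceeds $d^2$ by an amount of exact order $1+d/\log(2+m/d)$. The last result
rests on a mixture representation which removes the hidden variables without
altering the mean. It also gives a reverse thin-shell inequality of optimal order
for marginals of polytopes.
\end{abstract}

\section{The unified skew-normal distribution and its shape}

\subsection{Background, recent advances and an open problem}

The unified skew-normal (SUN) distribution arises when $d$ components of a normal
vector are observed only if $m$ further components, which remain hidden, exceed
given thresholds. It was formulated by \citet{AA06} to encompass several earlier
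proposals, among them the closed skew-normal of \citet{GDG04}. Besides serving as a
model for asymmetric data, it is the exact posterior distribution in probit
regression with a normal prior \citep{Dur19}. In that setting $m$ is the sample
size, so values of $m$ much larger than $d$ are of real interest.

The flexibility of a parametric family is commonly judged by the range of its
skewness and kurtosis. In the multivariate case the standard measures are
$\beta_{1,d}$ and $\beta_{2,d}$ of \citet{Mar70}, which equal $0$ and $d(d+2)$
under normality. For the skew-normal distribution, a special case with $m=1$, the
range is narrow: $\beta_{1,d}$ and $\beta_{2,d}-d(d+2)$ vary from $0$ to about
$0.99$ and $0.87$, respectively \citep{AC99}.

For the whole SUN family, \citet[Propositions~1 and~2]{AA22} have expressed the
first four moments and Mardia's measures through the moments of an $m$-dimensional
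truncated normal variable, which can be evaluated numerically \citep{KR17}.
Formulae for wider families have been given by \citet{Gal22} and \citet{Wang24}.
These results deliver the measures at a given parameter point. To our knowledge,
their range has not been determined, nor has the way in which it grows with $m$.

Since SUN densities are log-concave, two lines of work in convex geometry bear on
the problem. On the upper side, \citet{CK26} have proved that every log-concave
distribution satisfies $\beta_{1,d}\le4d$ and $\beta_{2,d}\le d(d+2)+6d$, and
\citet{Let26} has extended the second inequality to arbitrary quadratic forms. On
the lower side, log-concavity is of little help, because the uniform distribution
on a ball has $\beta_{2,d}<d^2+4$. However, \citet{RV08} have shown that
$\beta_{2,d}-d^2$ is at least of order $e^{-Ck}d/\log d$ for the uniform
distribution on a polytope in $\Real^d$ with at most $d^k$ facets. Their argument
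operates on the facets, whereas the constraints which generate a SUN distribution
lie in a hidden space, and the observed density is smooth and positive everywhere.

Section~\ref{s:range} determines the range of $\beta_{1,d}$ and the upper end of
the range of $\beta_{2,d}$ exactly, and the distance of the lower end from $d^2$ up
to an absolute factor, for all $d$ and $m$. The upper ends come from a refinement
of the inequalities of Chen and Klartag. The lower end is our main contribution.
Section~\ref{s:other} presents consequences for the choice of $m$ and for
marginals of polytopes.

\subsection{Properties required in the sequel}\label{s:properties}

In the notation of \citet{AA22}, a variable
$Y\sim\SUN_{d,m}(\xi,\Omega,\Delta,\tau,\Gamma)$ has density
\begin{equation}\label{e:pdf}
 f(y)=\varphi_d(y-\xi;\Omega)\,
 \frac{\Phi_m\{\tau+\Delta\T\bar\Omega\inv\omega\inv(y-\xi);\,
   \Gamma-\Delta\T\bar\Omega\inv\Delta\}}{\Phi_m(\tau;\Gamma)},
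 \qquad y\in\Real^d .
\end{equation}
Here $\varphi_d$ and $\Phi_m$ are the centred normal density and distribution
function, $\Omega=\omega\bar\Omega\omega$ with $\omega$ positive and diagonal, and
$\bar\Omega$, $\Delta$, $\Gamma$ are the blocks of a non-singular correlation
matrix of order $d+m$. Equivalently, $Y$ is the first block of a vector $X=(Y,W)$
with density
\begin{equation}\label{e:joint}
 p(x)\propto\exp\bigl(b\T x-\tfrac12x\T Qx\bigr),\qquad
 x=(y,w)\in\Real^d\times(0,\infty)^m,
\end{equation}
where the vector $b$ and the positive-definite matrix $Q$ are arbitrary. The scale
matrix $\Omega$ is the leading $d\times d$ block of $Q\inv$.

A surjective affine transformation of a SUN variable is again SUN, with the same
$m$. When independent SUN variables are stacked, both $d$ and $m$ add up.
Independent normal components can be appended without changing $m$, and
$\SUN_{d,m}\subset\SUN_{d,m+1}$.

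Denote by $\mu$ and $\Sigma$ the mean and the variance matrix of $Y$. From
Proposition~1 of \citet{AA22} we need the identity
\begin{equation}\label{e:var}
 \Omega-\Sigma=\Lambda(\Gamma-\Sigma_U)\Lambda\T,\qquad
 \Lambda=\omega\Delta\Gamma\inv,
\end{equation}
where $\Sigma_U$ is the variance of a $\N_m(0,\Gamma)$ variable truncated below
$-\tau$. A random vector is called standardized if it has zero mean and identity
variance. In terms of $Z=\Sigma^{-1/2}(Y-\mu)$ and of the Euclidean norm $|\cdot|$,
Mardia's measures are
\[
 \beta_{1,d}=\sum_{i,j,k}(\E Z_iZ_jZ_k)^2,\qquad
 \beta_{2,d}=\E|Z|^4=d^2+\var|Z|^2 .
\]
Both $\beta_{1,d}$ and $\beta_{2,d}-d^2$ are affine invariant and additive over
independent blocks.

Inequalities between symmetric matrices refer to the semidefinite order. The
letters $c$ and $C$ denote positive absolute constants, which may change from line
to line, and $h$ denotes differential entropy. An \emph{$m$-truncated normal}
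density is a normal density restricted to a non-empty intersection of at most $m$
open half-spaces, and renormalized. We shall use the following facts about a vector
$X$ with log-concave density on $\Real^n$.
\begin{itemize}
\item[(L1)] If the density is $\exp(-x\T Qx/2)$ times a log-concave function, with
 $Q>0$, then $\var X\le Q\inv$ \citep{BL76}.
\item[(L2)] If $\E X=0$, then $\E(a\T X)^4\le C\{\var(a\T X)\}^2$ for every $a$;
 see for instance \citet{LV07}. Hence $\E|X|^4\le C(\tr\var X)^2$.
\item[(L3)] If $g$ is a non-zero polynomial of degree at most two, then
 $\pr\{g(X)^2\le\varepsilon\,\E g(X)^2\}\le C\varepsilon^{1/4}$ for all
 $\varepsilon>0$ \citep{CW01}.
\item[(L4)] If $X$ is standardized, then $h(X)\ge-Cn$. This is the slicing theorem
 of \citet{KL25}, in its usual equivalent form for log-concave distributions.
\end{itemize}
Finally, let $X$ be truncated normal in $\Real^n$, with density proportional to
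$e^{-V}$ on a polyhedron, and let $x^*$ minimize the quadratic function $V$ on the
closure of the polyhedron. The field $(x-x^*)e^{-V}$ has non-negative outward flux,
so the divergence theorem gives $\E\{(X-x^*)\T\nabla V(X)\}\le n$. By convexity of
$V$, and since $(X-x^*)\T\nabla V(x^*)\ge0$, it follows that
\begin{equation}\label{e:mode}
 \E V(X)-V(x^*)\le n,\qquad\text{and}\qquad
 \E|X-x^*|^2\le n/t\quad\text{if }\nabla^2V\ge tI_n .
\end{equation}

\section{Mardia's measures and their range}\label{s:range}

\subsection{The main statement}

Throughout the paper we write
\[
 r=\min(d,m),\qquad \ell=\log(2+m/d),\qquad \rho=\tr(I_d-\Omega\inv\Sigma).
\]
The last quantity measures how much variance is lost because of the selection.

\begin{theorem}[Range of Mardia's measures]\label{th:main}
Let $d$ and $m$ be positive integers.
\begin{itemize}
\item[(a)] Every $\SUN_{d,m}$ distribution satisfies $0\le\rho<r$ and
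\[
 \beta_{1,d}\le4\rho,\qquad \beta_{2,d}\le d(d+2)+6\rho .
\]
\item[(b)] Over the $\SUN_{d,m}$ family, the set of values of $\beta_{1,d}$ is
 $[0,4r)$. The set of values of $\beta_{2,d}$ is an interval whose upper end,
 $d(d+2)+6r$, is not attained. In particular, the constants $4$ and $6$ in (a)
 cannot be reduced.
\item[(c)] The lower end of this interval is $d^2+v(d,m)$, where
\begin{equation}\label{e:order}
 c\left\{1+\frac{d}{\log(2+m/d)}\right\}\le v(d,m)\le
 C\left\{1+\frac{d}{\log(2+m/d)}\right\}.
\end{equation}
\end{itemize}
\end{theorem}

The proof is divided into three stages. We first deal with (a) and (b). We then
represent a SUN distribution as a mixture whose components are arbitrarily close to
truncated normal distributions in $\Real^d$. This reduces (c) to a question about
polyhedra in the observed space. Auxiliary results which do not involve the SUN
family are proved in the appendix.

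\subsection{The largest skewness and kurtosis}

\noindent\emph{Proof of Theorem~\ref{th:main}(a) and (b).}
Since $\Phi_m$ is log-concave, \eqref{e:pdf} shows that $Z$ has density $e^{-V}$
with $V$ smooth and $\nabla^2V\ge R$, where $R=\Sigma^{1/2}\Omega\inv\Sigma^{1/2}$.
By (L1), the eigenvalues of $I_d-R$ lie in $[0,1)$, and by \eqref{e:var} at most
$r$ of them are non-zero. Their sum is $\rho$, so that $0\le\rho<r$. The two
inequalities in (a) are then given by Lemma~\ref{th:upper} in the appendix.

The measures are continuous functions of the pair $(b,Q)$ in \eqref{e:joint}, which
varies in a convex set. Their ranges are therefore intervals, and $\beta_{1,d}=0$
occurs at the normal distribution. It remains to approach the upper ends.

Let $U$ be a $\N(0,1)$ variable truncated below $-\tau$, and let $U_0\sim\N(0,1)$
be independent of it. For $\varepsilon>0$, the variable $U+\varepsilon U_0$ is of
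type $\SUN_{1,1}$, and its moments tend to those of $U$ as $\varepsilon\to0$. For
$\tau<0$, the density of $|\tau|(U+\tau)$ is proportional to
$\exp\{-x-x^2/(2\tau^2)\}$ on $x>0$. As $\tau\to-\infty$, its moments tend to those
of the exponential distribution, which has $\beta_{1,1}=4$ and $\beta_{2,1}-1=8$.
On stacking $r$ independent variables of this type and $d-r$ normal ones, we obtain
members of $\SUN_{d,m}$ for which $\beta_{1,d}$ approaches $4r$ and
$\beta_{2,d}-d^2$ approaches $8r+2(d-r)=2d+6r$.
\QED

The weaker bounds $\beta_{1,d}\le4r$ and $\beta_{2,d}\le d(d+2)+6r$ can also be
deduced directly from \citet{CK26}, since a suitable rotation of $Z$ has $d-r$
normal components independent of the rest. Part (a) shows in addition that large
values of either measure require a proportionate loss of variance.

\subsection{Removal of the hidden variables}

It is easy to write a SUN density as a mixture of $m$-truncated normal densities:
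it suffices to condition on the residual of $W$ on $Y$, computed before truncation.
Unfortunately, most of the variability of $Y$ may then be absorbed by the means of
the components, and little can be learnt from their shape. We need components which
all have the same mean.

The construction uses the stochastic localization of \citet{Eld13}. Decompositions
which preserve prescribed integrals go back to \citet{LS93}, and the idea of
steering Eldan's process for this purpose has been used by \citet{EKZ22}. The
relevant feature here is that the process stays within the family \eqref{e:joint},
so no new constraints are created while the hidden dimensions collapse.

\begin{proposition}[Mixture with constant mean]\label{th:mixture}
Let $f$ be a $\SUN_{d,m}$ density with scale matrix $\Omega$. For $t>m^2$, there
exist random densities $f_t$ and $q_t$ on $\Real^d$, and random numbers
$a_t\in[0,1]$, such that
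\begin{itemize}
\item[(i)] $\E\int g f_t=\int g f$ for every Borel function $g$ of polynomial
 growth;
\item[(ii)] $f_t$ is a $\SUN_{d,m}$ density with the same mean as $f$ and with
 scale matrix $\Omega_t\le\Omega$;
\item[(iii)] $q_t$ is an $m$-truncated normal density, with variance $\Omega_t$
 before truncation;
\item[(iv)] $f_t\ge a_tq_t$, and $\E a_t\to1$ as $t\to\infty$.
\end{itemize}
\end{proposition}

\noindent\emph{Proof.}
Let $(b_0,Q_0)$ be parameters of \eqref{e:joint} corresponding to $f$. For
parameters $(b_t,Q_t)$, denote by $p_t$ the density \eqref{e:joint}, by $\E_t$,
$\pr_t$ and $\cov_t$ the associated operations, and by $\mu_t$ and $S_t$ the mean
and the variance of $X=(Y,W)$. Introduce the $m\times(d+m)$ matrix
\[
 A_t=\bigl(-S_{t,WY}S_{t,YY}\inv,\;I_m\bigr).
\]
Thus $A_tX$ is, up to a constant, the residual of the linear regression of $W$ on
$Y$ under $p_t$. Given an $m$-dimensional Brownian motion $B_t$, let
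\begin{equation}\label{e:sde}
 \mathrm{d}b_t=A_t\T A_t\mu_t\dd t+A_t\T\dd B_t,\qquad
 \mathrm{d}Q_t=A_t\T A_t\dd t .
\end{equation}
The coefficients are smooth functions of $(b_t,Q_t)$, so a solution exists up to a
possible explosion time. The quadratic variation of $b_t$ is $Q_t-Q_0$. Hence
$e_t(x)=\exp(b_t\T x-x\T Q_tx/2)$ satisfies $\mathrm{d}e_t(x)=e_t(x)\,x\T\dd b_t$.
If $g$ has polynomial growth, then $\E_tg(X)$ is a ratio of two integrals of $e_t$,
each smooth in the parameters, and It\^o's formula gives
\begin{equation}\label{e:martingale}
 \mathrm{d}\,\E_tg(X)=\cov_t\{g(X),A_tX\}\dd B_t .
\end{equation}
Let $\kappa$ be the largest eigenvalue of $Q_0\inv$. Since $Q_t\ge Q_0$, fact (L1)
implies
\begin{equation}\label{e:kappa}
 S_t\le\kappa I_{d+m},\qquad A_tS_tA_t\T\le S_{t,WW}\le\kappa I_m .
\end{equation}

We check that there is no explosion. From \eqref{e:martingale},
\[
 \mathrm{d}\mu_t=S_tA_t\T\dd B_t,\qquad
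 \mathrm{d}S_t=\sum_{k=1}^mM_k\dd B_{t,k}-S_tA_t\T A_tS_t\dd t,
\]
where $M_k=\E_t[(X-\mu_t)(X-\mu_t)\T\{A_t(X-\mu_t)\}_k]$. Consequently
\[
 \mathrm{d}\log\det S_t=\sum_k\tr(S_t\inv M_k)\dd B_{t,k}
 -\Bigl[\tr(A_tS_tA_t\T)+\tfrac12\sum_k\tr\{(S_t\inv M_k)^2\}\Bigr]\mathrm{d}t .
\]
By (L2), \eqref{e:kappa} and the Cauchy--Schwarz inequality, the entries of
$S_t^{-1/2}M_kS_t^{-1/2}$ are bounded by $C\kappa^{1/2}$. The equations for $\mu_t$
and $\log\det S_t$ therefore have bounded coefficients, and their paths are almost
surely bounded on bounded time intervals. In view of \eqref{e:kappa}, the same
holds for $S_t\inv$, hence for $A_t$, and then for $b_t$ and $Q_t$. As
$Q_t\ge Q_0$, the solution exists for all $t$.

By \eqref{e:kappa}, the squared norm of the integrand in \eqref{e:martingale} is at
most $\kappa\,\E_tg(X)^2$. The latter process is a non-negative local martingale,
so its expectation does not exceed its initial value. Thus $\E_tg(X)$ is a true
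martingale, and
\begin{equation}\label{e:average}
 \E\{\E_tg(X)\}=\E_0g(X).
\end{equation}
Define $f_t$ as the density of $Y$ under $p_t$. Then (i) is a case of
\eqref{e:average}. The choice of $A_t$ makes $\cov_t(Y,A_tX)=0$, so $\E_tY$ is
constant by \eqref{e:martingale}. Together with $Q_t\inv\le Q_0\inv$, this
proves~(ii).

For the remaining claims, observe that \eqref{e:sde} gives
$Q_{t,WW}=Q_{0,WW}+tI_m$. Factorize the normal density underlying $p_t$ as
$\varphi_t(y)\,\varphi_m\{w-u_t(y);Q_{t,WW}\inv\}$, where $\varphi_t$ is a normal
density with variance $\Omega_t$ and $u_t$ is an affine map. Then
\[
 f_t(y)\propto\varphi_t(y)G_t(y),\qquad G_t(y)=\Phi_m\{u_t(y);Q_{t,WW}\inv\}.
\]
Put $\eta=t^{-1/4}$ and $\varepsilon=m/(t\eta^2)=mt^{-1/2}<1$, and consider the
polyhedron
\[
 K_t=\{y\in\Real^d:\ u_{t,i}(y)>\eta\ \text{ for }i=1,\dots,m\}.
\]
Let $q_t$ be $\varphi_t$ truncated to $K_t$, or $\varphi_t$ itself if $K_t$ is
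empty; this gives (iii). Since $Q_{t,WW}\inv\le t\inv I_m$, Chebyshev's inequality
shows that $1-\varepsilon\le G_t\le1$ on $K_t$. Therefore $f_t\ge a_tq_t$ with
$a_t=(1-\varepsilon)\pr_t(Y\in K_t)$.

Now take $y\notin K_t$. Under $p_t$, the distribution of $W$ given $Y=y$ is
$\N_m\{u_t(y),Q_{t,WW}\inv\}$ truncated to the positive orthant. Its mode $w^*$
either equals $u_t(y)$ or lies on the boundary of the orthant, and in both cases
$\min_iw_i^*\le\eta$. By \eqref{e:mode} and Markov's inequality, $|W-w^*|\le\eta$
with conditional probability at least $1-\varepsilon$. Hence
\[
 (1-\varepsilon)\,\pr_t(Y\notin K_t)\le\pr_t\bigl(\min_iW_i\le2\eta\bigr).
\]
By \eqref{e:average}, the expectation of the right side is
$\pr_0(\min_iW_i\le2\eta)$. This tends to $0$ as $t\to\infty$, because $W>0$ almost
surely under $p_0$. Thus $\E a_t\to1$.
\QED

\subsection{The smallest kurtosis}

Proposition~\ref{th:mixture} preserves the variance matrix on average, but a
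component might concentrate its variance in a few directions. To prevent this, we
first condition on a noisy observation, which bounds the variance in every
direction. For a density $f$, write $s(f)$ for the trace of its variance matrix.

\medskip\noindent\emph{Proof of Theorem~\ref{th:main}(c).}
Let $Z$ be a standardized $\SUN_{d,m}$ variable and let $Z'=Z+N$, where
$N\sim\N_d(0,I_d)$ is independent of $Z$. Conditioning on $Z'$ changes $b$ in
\eqref{e:joint} and adds $I_d$ to the leading block of $Q$, hence also to the
inverse of the scale matrix. The conditional density $f$ of $Z$ given $Z'$ is
therefore $\SUN_{d,m}$, with scale matrix at most $I_d$. By (L4) and the maximum
entropy property of the normal distribution,
\[
 \frac d2\log\frac{2\pi e\,\E s(f)}{d}\ \ge\ h(Z\mid Z')=h(Z)+h(N)-h(Z')
 \ \ge\ -Cd-\frac d2\log2 .
\]
Thus $\E s(f)\ge3\alpha d$ for an absolute constant $\alpha\in(0,1)$.

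Apply Proposition~\ref{th:mixture} to $f$, using a Brownian motion independent of
$Z'$, and from now on take expectations over both. By dominated convergence we
still have $\E a_t\to1$. By (L1), the variance matrices of $f_t$ and $q_t$ are at
most $I_d$. By (i) and (ii), $\E s(f_t)=\E s(f)\ge3\alpha d$. Since $s(f_t)\le d$,
\begin{equation}\label{e:good}
 \pr\{s(f_t)\ge2\alpha d\}\ge\alpha .
\end{equation}
The function $f_t-a_tq_t$ lies between $0$ and $f_t$ and has integral $1-a_t$.
Denoting by $\bar y$ the mean of $f_t$, the Cauchy--Schwarz inequality and (L2)
give
\[
 \int|y-\bar y|^2q_t\ge s(f_t)-Cd(1-a_t)^{1/2},\qquad
 a_t^2\,\Bigl|\int(y-\bar y)q_t\Bigr|^2\le(1-a_t)\,d .
\]
Hence $s(q_t)\ge s(f_t)-\alpha d$ whenever $a_t$ exceeds a certain absolute
constant in $[1/2,1)$. By \eqref{e:good}, if $t$ is large enough, the event
$\{a_t\ge1/2,\ s(q_t)\ge\alpha d\}$ has probability at least $\alpha/2$. On this
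event Lemma~\ref{th:truncated} applies to $q_t$, and so
\[
 \var|Z|^2=\E\int(|y|^2-d)^2f_t\ \ge\ \E\Bigl\{a_t\int(|y|^2-d)^2q_t\Bigr\}
 \ \ge\ \frac{\alpha}{4}\,c_\alpha\Bigl(1+\frac d\ell\Bigr).
\]
This is the first inequality in \eqref{e:order}.

For the second one, let $K=\{y:Dy+u>0\}$ be a non-empty bounded polyhedron in
$\Real^d$, defined by $m$ inequalities which may include repetitions. Take
independent variables $Y_0\sim\N_d(0,\varepsilon\inv I_d)$ and
$W_0\sim\N_m(0,I_m)$. The distribution of $Y_0$ given $DY_0+u+\varepsilon W_0>0$ is
$\SUN_{d,m}$, with density proportional to
\begin{equation}\label{e:approx}
 \exp(-\varepsilon|y|^2/2)\prod_{i=1}^m\Phi\{(Dy+u)_i/\varepsilon\}.
\end{equation}
As $\varepsilon\to0$, this function tends almost everywhere to the indicator of
$K$. For $\varepsilon\le1$ it is bounded by $1$ on $K$, and by
$\Phi\{\min_i(Dy+u)_i\}$ outside $K$. The latter bound has Gaussian decay because
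$K$ is bounded. All moments thus converge to those of the uniform distribution on
$K$, and $v(d,m)$ is at most the value of $\beta_{2,d}-d^2$ for this distribution.
Lemma~\ref{th:polytope} now gives the required bound when $m\ge N_0d$. When
$m<N_0d$, the quantity $\ell$ is bounded, and the normal distribution gives
$v(d,m)\le2d\le Cd/\ell$.
\QED

Part (c) identifies the order of $v(d,m)$ uniformly in both arguments. We have not
determined its exact value.

\section{Other consequences}\label{s:other}

\subsection{The number of hidden variables}

Theorem~\ref{th:main} indicates how large $m$ must be to reproduce given values of
the measures. Large values are cheap: the conditions $m>\beta_{1,d}/4$ and
$m>\{\beta_{2,d}-d(d+2)\}/6$ are necessary, and the upper ends do not move once $m$
has reached $d$.

Small kurtosis is far more expensive. By \eqref{e:order}, the inequality
$\beta_{2,d}\le d^2+\varepsilon d$ requires $m\ge d(e^{c/\varepsilon}-2)$.
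Conversely, for $C/d\le\varepsilon\le1$, it can be achieved as soon as
$m\ge d\,e^{C/\varepsilon}$. Hence, as $d\to\infty$, we have $v(d,m)=o(d)$ if and
only if $m/d\to\infty$. To come within a bounded distance of the kurtosis of a
ball, $m$ must be exponential in $d$.

\subsection{Marginals of polytopes}

Uniform distributions on polytopes are limits of SUN distributions, and $m$ is
unaffected by marginalization. This leads to a purely geometric statement.

\begin{proposition}\label{th:marginal}
Let $X$ be uniformly distributed on a polytope with $m$ facets, in any dimension
$n\ge d$. If $Z\in\Real^d$ is a standardized affine image of $X$, then
$\var|Z|^2\ge c(1+d/\ell)$. Up to the constant, this is best possible for all
$m>d$.
\end{proposition}

\noindent\emph{Proof.}
By \eqref{e:approx}, the moments of $X$ are limits of those of $\SUN_{n,m}$
variables. The moments of $Z$ are then limits of those of $\SUN_{d,m}$ variables,
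so that $\var|Z|^2\ge v(d,m)$. For $m\ge N_0d$, optimality follows from
Lemma~\ref{th:polytope}. For $d<m<N_0d$, it is enough to take a simplex, for which
$\var|Z|^2\le8d$ by \citet{CK26}. In either case the number of facets can be raised
to exactly $m$ by cutting off arbitrarily small neighbourhoods of vertices.
\QED

Even for $n=d$, this sharpens the bound of \citet{RV08} for standardized polytopes.
With $m=d^k$, their factor $e^{-Ck}$ is replaced by $c/k$, and with $m=O(d)$ the
logarithm disappears. For $n>d$, the proposition says that a passage through a
space of higher dimension cannot produce an essentially thinner shell from the same
number of constraints.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\setcounter{equation}{0}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\section{Appendix}

\subsection{On moments of strongly log-concave variables}

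We recall some results of \citet{CK26}. Let $Z$ be standardized, with density
$e^{-V}$ on a bounded open convex subset of $\Real^d$, where $V$ is convex and
smooth, and bounded together with each of its derivatives. Then there is a bounded
field of symmetric positive-definite matrices $H=H(Z)$ such that
\begin{gather}
 \E H=I_d,\qquad
 \E\{Z_i\,g(Z)\}=\E\sum_jH_{ij}\,\partial_jg(Z)
 \quad\text{for }g\in C^\infty(\Real^d),\label{e:stein}\\
 \E\tr H^2+\E\tr\{\nabla^2V(Z)\,H^3\}\le2d,\qquad
 \beta_{1,d}\le4(\E\tr H^2-d).\label{e:CK}
\end{gather}
The identities \eqref{e:stein} are their equations (11) and (23). The first
inequality in \eqref{e:CK} is the combination of their Lemmas 3.3--3.5, and the
second one appears in the proof of their Theorem~1.2. They discard the term
involving $\nabla^2V$. We retain it, both here and in the duality argument of
\citet{BK20} which they use for the kurtosis.

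\begin{lemma}\label{th:upper}
Let $Z$ be standardized with density $e^{-V}$ on $\Real^d$, where $V$ is smooth and
$\nabla^2V\ge R$ for a constant matrix $R>0$. With $\rho=d-\tr R$, we have
$\beta_{1,d}\le4\rho$ and $\var|Z|^2\le2d+6\rho$.
\end{lemma}

\noindent\emph{Proof.}
Conditioning on $|Z|<j$ and standardizing again replaces $R$ by
$S_j^{1/2}RS_j^{1/2}$, where $S_j$ is the conditional variance. As $j\to\infty$, we
have $S_j\to I_d$ and all moments converge. We may therefore assume that the
support is an ellipsoid, with $V$ smooth up to its boundary. After a rotation, $R$
is diagonal with entries $r_i$, and $0<r_i\le1$ by (L1).

Since $x^3\ge3x-2$ for $x\ge0$, we have
$\E\tr(\nabla^2V\,H^3)\ge\E\tr\{R(3H-2I_d)\}=\tr R$. Put $n_i=\E\sum_jH_{ij}^2$, so
that $n_i\ge(\E H_{ii})^2=1$. Then \eqref{e:CK} gives
\begin{equation}\label{e:ni}
 \sum_i(n_i-1)=\E\tr H^2-d\le\rho ,
\end{equation}
and the bound on $\beta_{1,d}$ follows.

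Let $u$ be a smooth solution of
$\tr\nabla^2u-\nabla V\T\nabla u=d-|z|^2$ on the closed ellipsoid, with zero normal
derivative on the boundary. It exists because the right side has zero mean. Write
$\sigma^2=\var|Z|^2$ and $y_i=\E\{Z_i\,\partial_iu(Z)\}$. Integration by parts
gives $\sigma^2=2\sum_iy_i$. In the weighted Reilly formula \citep{KM17}, the
boundary term is non-negative by convexity, whence
\[
 \sigma^2\ge\sum_i\E|\nabla\partial_iu|^2+\E(\nabla u\T\,\nabla^2V\,\nabla u)
 \ge\sum_i\bigl\{\E|\nabla\partial_iu|^2+r_i\,\E(\partial_iu)^2\bigr\}.
\]
By the Cauchy--Schwarz inequality, $y_i^2\le\E(\partial_iu)^2$ and, using
\eqref{e:stein}, also $y_i^2\le n_i\,\E|\nabla\partial_iu|^2$. Therefore
\[
 \sigma^2=2\sigma^2-\sigma^2\le\sum_i\bigl\{4y_i-(r_i+n_i\inv)y_i^2\bigr\}
 \le\sum_i\frac{4n_i}{1+r_in_i}.
\]
As a function of $n_i$, the last summand has derivative at most $4$, and its value
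at $n_i=1$ is $4/(1+r_i)\le4-2r_i$. By \eqref{e:ni} we conclude that
$\sigma^2\le4d-2\tr R+4\rho=2d+6\rho$.
\QED

\subsection{On the squared length of a truncated normal variable}

The recursion over faces in the next proof is adapted from \citet{RV08}. We place
the apex of each cone at the centroid, and we control the size of the faces through
their entropy.

\begin{lemma}\label{th:truncated}
For each $\alpha\in(0,1)$ there exists $c_\alpha>0$ with the following property. If
$Y$ is $m$-truncated normal in $\Real^d$, with $\var Y\le I_d$ and
$\tr\var Y\ge\alpha d$, then $\var|Y|^2\ge c_\alpha(1+d/\ell)$.
\end{lemma}

\noindent\emph{Proof.}
Standardize $Y$ and apply a rotation, to obtain a vector $X$ whose density on a
polyhedron is proportional to $e^{-V}$, where $V=V_0+\dots+V_d$, the function $V_0$
is linear, and $V_i(x)=\lambda_ix_i^2/2$ for $i\ge1$. By (L1), $0<\lambda_i\le1$.
Moreover, $|Y|^2$ equals $X\T PX$ plus an affine function of $X$, where
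$0\le P\le I_d$ and $\tr P\ge\alpha d$.

\emph{Reduction to uniform distributions.}
Let $T_i=V_i(X)+E_i$ for $i=0,\dots,d$, where the $E_i$ are standard exponential
variables, independent of each other and of $X$. Given $T=(T_0,\dots,T_d)$, the
vector $X$ is uniform on the part of the polyhedron where $V_i\le T_i$ for all $i$.
Its closure is a polytope $F_0$ with at most $m'=m+2d+1$ facets.

A non-negative variable with mean at most $a$ has entropy at most $1+\log a$. This
applies to $T_1,\dots,T_d$ with $a=3/2$ and, by \eqref{e:mode}, to
$\sum_{i=0}^dT_i-V(x^*)$ with $a=2d+1$. These $d+1$ variables are a
volume-preserving affine image of $T$. By subadditivity of entropy and (L4),
\begin{equation}\label{e:F0}
 \E\log\vol F_0=h(X)+d+1-h(T)\ge h(X)-d\log\tfrac32-\log(2d+1)\ge-Cd .
\end{equation}

\emph{A chain of faces.}
Set $k=\lfloor\alpha d/(3\ell)\rfloor$. As $\ell>\log2$, we have $k\le\alpha d/2$.
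For $j=0,\dots,k$, suppose that a face $F_j$ of dimension $n_j=d-j\ge d/2$ has been
chosen. Denote by $\bar x_j$ and $S_j$ the mean and the variance of the uniform
distribution on $F_j$; volumes of faces are taken in their own dimension. Divide
$F_j$ into cones with apex $\bar x_j$ over its facets, and choose the facet
$F_{j+1}$ with probability equal to the relative volume of its cone, namely
\begin{equation}\label{e:pi}
 \pi_j=\frac{\delta_j\vol F_{j+1}}{n_j\vol F_j}.
\end{equation}
Here $\delta_j\le|\bar x_{j+1}-\bar x_j|$ is the distance from $\bar x_j$ to the
affine hull of $F_{j+1}$.

Let $X'$ be uniform on the chosen facet, and let $U$ be an independent variable
with density $n_ju^{n_j-1}$ on $(0,1)$. Given $F_j$, the vector
$\bar x_j+U(X'-\bar x_j)$ is uniform on $F_j$. Since $\E U^p=n_j/(n_j+p)$, it
follows that
\begin{equation}\label{e:cone}
 \E(X'\mid F_j)=\bar x_j,\qquad \var(X'\mid F_j)=(1+2/n_j)\,S_j .
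\end{equation}
Hence $\E\tr S_{j+1}+\E|\bar x_{j+1}-\bar x_j|^2=(1+2/n_j)\,\E\tr S_j$. Starting
from $\E\tr S_0\le d$, induction gives, for $j\le k$,
\begin{equation}\label{e:trace}
 \E\tr S_j+\sum_{i<j}\E\delta_i^2\le(1+4/d)^j\,d\le e^2d .
\end{equation}
Every face has at most $m'$ facets, so $\E(-\log\pi_i)\le\log m'$. Also
$\log\delta_i\le\delta_i^2$, and
$\log(m'/n_i)\le\log(6+2m/d)\le3\ell$. On taking logarithms in \eqref{e:pi} and
using \eqref{e:F0} and \eqref{e:trace}, we obtain
\begin{equation}\label{e:Fj}
 \E\log\vol F_j\ge\E\log\vol F_0-3\ell j-e^2d\ge-Cd\qquad(j\le k).
\end{equation}

\emph{The faces retain variance along $P$.}
Let $P_j$ be the restriction of the quadratic form $P$ to the linear space parallel
to $F_j$. Its eigenvalues lie in $[0,1]$, and $\tr P_j\ge\tr P-j\ge\alpha d/2$. For
$\theta>0$, concavity of the logarithm then gives
$\log\det(I+\theta P_j)\ge\frac12\alpha d\log(1+\theta)$. The uniform distribution
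on $F_j$ has non-negative Kullback--Leibler divergence from the normal distribution
on its affine hull with mean $\bar x_j$ and precision $I+\theta P_j$. Therefore
\[
 2\log\vol F_j\le d\log2\pi+\tr S_j+\theta\tr(PS_j)
   -\tfrac12\alpha d\log(1+\theta).
\]
Take expectations and use \eqref{e:trace} and \eqref{e:Fj}. For a sufficiently
large $\theta$, depending only on $\alpha$, the result is
\begin{equation}\label{e:PS}
 \E\tr(PS_j)\ge d/\theta\qquad(j\le k).
\end{equation}

\emph{Accumulation of variance.}
Let $\psi(F)$ be the infimum, over affine functions $g$, of the variance of
$x\T Px+g(x)$ under the uniform distribution on $F$. This quantity is invariant
under translations of $F$, and $\psi(uF)=u^4\psi(F)$. Fix $F_j$, translate it so
that $\bar x_j=0$, and evaluate $x\T Px+g(x)$ at $x=UX'$. By \eqref{e:cone}, its
conditional mean given $U$ is $U^2(1+2/n_j)\tr(PS_j)+g(0)$. Its conditional
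variance given $U$ and $F_{j+1}$ is at least $U^4\psi(F_{j+1})$. Since
$\var U^2=4n_j/\{(n_j+2)^2(n_j+4)\}$, the law of total variance yields
\[
 \psi(F_j)\ge\frac{4\{\tr(PS_j)\}^2}{n_j(n_j+4)}
   +\frac{n_j}{n_j+4}\,\E\{\psi(F_{j+1})\mid F_j\}.
\]
By \eqref{e:PS} and $n_j(n_j+4)\le5d^2$, the first term has expectation at least
$4/(5\theta^2)$. Also $\prod_{i<j}n_i/(n_i+4)\ge(1+8/d)^{-d/2}\ge e^{-4}$ for
$j\le k$. Iteration over $j=0,\dots,k$ gives
\[
 \var|Y|^2\ge\E\psi(F_0)\ge\frac{4(k+1)}{5e^4\theta^2}.
\]
The statement follows because $k+1\ge\max\{1,\alpha d/(3\ell)\}$.
\QED

\subsection{On polytopes with small kurtosis}

\begin{lemma}\label{th:polytope}
There is an absolute constant $N_0$ such that, whenever $m\ge N_0d$, the uniform
distribution on some polytope in $\Real^d$ with at most $m$ facets satisfies
$\beta_{2,d}-d^2\le C(1+d/\ell)$.
\end{lemma}

\noindent\emph{Proof.}
We first find, for each $n$, a polytope $K\subset\Real^n$ with at most $N_0^n$
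facets and $\beta_{2,n}-n^2\le C$. For $n=1$ take an interval. For $n\ge2$, let $D$
be the centred ball of radius $(n+2)^{1/2}$. Its uniform distribution is
standardized, and for every symmetric matrix $M$ it satisfies
\begin{equation}\label{e:ball}
 \var_D(x\T Mx)=\frac{2(n+2)\tr M^2-2(\tr M)^2}{n+4}\le2\tr M^2,
 \qquad \var_D|x|^2\le4 .
\end{equation}
\citet{Kur20} has proved that, for $N\ge10^n$, there is a polytope $K$ with at most
$N$ facets whose symmetric difference with $D$ has volume at most
$CN^{-2/(n-1)}\vol D$. Take $N=N_0^n$, where the integer $N_0\ge10$ is large enough
to make this volume at most $\frac12\vol D$. Then $K\cap D$ occupies at least one
third of each of $K$ and $D$. By (L3), for every polynomial $g$ of degree at most
two, the mean of $g^2$ on $K$ and its mean on $D$ are both within an absolute
factor of its mean on $K\cap D$. Thus
\begin{equation}\label{e:compare}
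 c\,\E_Dg^2\le\E_Kg^2\le C\,\E_Dg^2 ,
\end{equation}
and the same comparison holds for variances.

Let $\bar x$ and $S$ be the mean and the variance on $K$. For linear $g$, the
comparison gives $|\bar x|\le C$ and $S\ge cI_n$. With $M=S+\bar x\bar x\T-I_n$,
relations \eqref{e:ball} and \eqref{e:compare} give
\[
 \tr M^2=\E_K(x\T Mx-\tr M)\le C(\tr M^2)^{1/2}.
\]
Hence $\tr M^2\le C$, and consequently $\tr\{(S\inv-I_n)^2\}\le C$. Up to an
additive constant,
\[
 (x-\bar x)\T S\inv(x-\bar x)=|x|^2+x\T(S\inv-I_n)x-2\bar x\T S\inv x .
\]
Each term on the right has variance at most $C$ on $D$, and therefore also on $K$.
This proves that $\beta_{2,n}-n^2\le C$.

Now put $k=\lfloor\log(m/d)/\log N_0\rfloor$, so that $k\ge1$ and $k\ge c\ell$.
Split the $d$ coordinates into $\lceil d/k\rceil$ blocks of size at most $k$, and
take the Cartesian product of the polytopes just constructed. It has at most
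$dN_0^k\le m$ facets and, by additivity,
$\beta_{2,d}-d^2\le C\lceil d/k\rceil\le C(1+d/\ell)$.
\QED

\end{document}
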